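# Sharp Rates for End-to-End Conditional Coverage Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end methods fit a prediction interval (PI) and an estimator of its conditional coverage on the same data. Their existing justification is a uniform concentration bound for a cross-entropy loss. That bound requires the predicted probabilities to lie in $[e^{-M},1-e^{-M}]$, and it yields a conditional coverage error of order $n^{-1/4}$. We prove a localized version of it and determine the minimax rates of the underlying problem, under both Kullback–Leibler (KL) and squared error. The rates are sharp up to universal constants in the sample size $n$, the VC dimension $v$ of the intervals, the pseudo-dimension $d$ of the coverage estimators, the confidence level and $M$. They allow $M=\infty$ and need no correctly specified model. Reusing the data costs order $v/n$ in squared error but, when $M=\infty$, order $v\log^2(en/v)/n$ in KL error.

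## 1 Introduction

A PI with correct marginal coverage can cover poorly at particular features, so it is useful to report its conditional coverage as well. The paper *Conditional Coverage Estimation for High-quality Prediction Intervals*, cited below as [CaNet], trains the interval and a coverage estimator together, using a cross-entropy loss $L_{CA}$. Its main result [CaNet, Theorem 4.5] bounds the probability that $L_{CA}$ deviates by $u$ from its mean, anywhere in the hypothesis classes, by $C^*e^{-nu^2/(16M^2)}$. A minimizer of $L_{CA}$ therefore has excess KL error $O(Mn^{-1/2})$. Under a correct model, Pinsker's inequality then gives an $L^2$ error of order $n^{-1/4}$.

Finding the right rate involves two difficulties. First, the labels of this classification problem are produced by the interval, which has already seen the data. A guarantee must therefore hold for all intervals at once, although the best coverage estimator changes with the interval. Second, the cross-entropy has a large or infinite range. Standard fast-rate arguments multiply that range by the entropy of both hypothesis classes, which can lose a logarithmic factor on either class.

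**Summary of Contributions**: (1) We prove a localized concentration bound for $L_{CA}$ in which the intervals contribute complexity $v\min\{M,\log(en/v)\}$. (2) We give estimators satisfying oracle inequalities with leading constant one, simultaneously for all intervals and without a boundedness assumption. (3) We prove matching lower bounds for every estimator.

## 2 Evaluating Conditional Coverage for Data-Dependent PIs

The data $\mathcal D$ consist of $n$ i.i.d. pairs $Z_i=(X_i,Y_i)$ with law $\pi$ on $\mathcal X\times\mathbb R$. We write $\pi h$ and $\pi_nh$ for population and sample means. A PI is identified with its indicator $f(x,y)=\mathbf 1\{L(x)\le y\le U(x)\}$. Let $\mathcal F$ be a class of PIs and $\mathcal G$ a class of coverage estimators $g:\mathcal X\to[0,1]$. To avoid measurability questions, both classes are countable.

For a label $k\in\{0,1\}$, put $p[1]=p$, $p[0]=1-p$ and $\ell(k,p)=-\log p[k]$. The coverage assessment loss and its mean are
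$$L_{CA}(f,g)=\pi_n\ell(f,g),\qquad R_f(g)=\pi\ell(f,g).$$
In [CaNet], $R_f(g)$ is denoted by $\mathbb E[K_1(X)]$.

**Definition 2.1** (Coverage Errors)**.** *The conditional coverage of $f$ is $A_f(x)=\mathbb E[f(X,Y)\mid X=x]$. With $\mathrm{kl}$ the Bernoulli KL divergence, define*
$$K_f(g)=\pi\,\mathrm{kl}(A_f,g)=R_f(g)-R_f(A_f),\qquad E_f(g)=\pi(A_f-g)^2 .$$
*Their infima over $\mathcal G$ are $K_f^*$ and $E_f^*$.*

In the notation of [CaNet], $E_f=\widetilde{CE}_2^{\,2}$. By Theorems B.1 and B.2 there, the other errors satisfy $CE_p\le\widetilde{CE}_p\le E_f^{1/\max(2,p)}$.

**Definition 2.2** (Assessment Rule)**.** *An assessment rule maps $\mathcal D$ and an interval $f\in\mathcal F$ to a function $\hat P_f:\mathcal X\to[0,1]$. It may be randomized, and $\hat P_f$ need not belong to $\mathcal G$.*

We seek guarantees that hold on one event for every $f\in\mathcal F$. They then apply however the interval was trained.

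**Assumption 2.3.** *$\mathcal F$ has VC dimension at most $v$. The class $\mathcal G$ has pseudo-dimension at most $d$, meaning that the sets $\{(x,u):g(x)\ge u\}$ have VC dimension at most $d$.*

**Assumption 2.4.** *For some $M\in[3,\infty]$, every $g\in\mathcal G$ takes values in $[e^{-M},1-e^{-M}]$.*

Assumption 4.2 of [CaNet] gives $d\le V_0$ and, by its Theorem C.12, $v\le10V_0$. Its Assumption 4.4 is the case $M<\infty$. For $M=\infty$, Assumption 2.4 imposes nothing.

Throughout, $1\le v,d\le n$ are integers and $2\le t\le n$. The letters $c,C$ denote positive universal constants, and
$$\Lambda(a)=\log(en/a),\qquad \Lambda_M(a)=\min\{M,\Lambda(a)\},\qquad w=\min\{d,v\}.$$

## 3 Methodology

We use two rules. The first suits the case $d\le v$ and the second the case $v\le d$.

**Clipping.** For KL error, both rules first clip every $g\in\mathcal G$ to $[e^{-m},1-e^{-m}]$, where
$$m=\min\{M,\ 2+\Lambda(\max\{d,v,t\})\}.\tag{3.1}$$

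**Midpoint Rule.** Fix $f$ and write $\mathcal L(g)=L_{CA}(f,g)$. Choose $g_1$ to minimize $\mathcal L(g)$, and then $g_2$ to minimize
$$\mathcal L(g)+2\mathcal L\big((g_1+g)/2\big).\tag{3.2}$$
Both minimizations are over the clipped class and to within $1/n$. Output $\hat P_f=(g_1+g_2)/2$. The *squared-loss version* uses $\mathcal L(g)=\pi_n(f-g)^2$ and no clipping.

**Leave-one-out Rule.** Round the logit of each clipped function down to the grid $\mathrm{logit}(e^{-m})+(d/n)\mathbb Z$, and call the resulting class $\mathcal G^\circ$. Given a list $(x_1,k_1),\dots,(x_s,k_s)$, let $T$ be the finite set of vectors $(g(x_1),\dots,g(x_s))$ with $g\in\mathcal G^\circ$.

Start from the uniform distribution $\nu$ on $T$ and visit the indices in some order $o$. At index $i$, predict and then update by
$$p_i^o=\sum_{\tau\in T}\nu(\tau)\tau_i,\qquad \nu(\tau)\leftarrow\frac{\nu(\tau)}2\Big(1+\frac{\tau_i[k_i]}{p_i^o[k_i]}\Big).\tag{3.3}$$
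Let $p_i$ be the average of $p_i^o$ over all $s!$ orders. It does not depend on $k_i$ and is symmetric in the other pairs. It is thus a prediction at $x_i$ from the other $s-1$ pairs.

Let $Q_s^f(x)$ be this prediction at $x$ from $(X_i,f(Z_i))_{i<s}$. Output
$$\hat P_f=\frac1{|I|}\sum_{s\in I}Q_s^f,\qquad I=\{s\in\mathbb N:n/2<s\le n\}.\tag{3.4}$$
Section 6 describes the earlier ideas on which both rules are built.

## 4 Theoretical Analysis

In this section we first sharpen the concentration bound, then bound the errors of the two rules, and finally show that no rule does better.

For $M<\infty$, classical tools already improve the constants of [CaNet, Theorem 4.5] to
$$\mathbb P\Big(\sup_{f\in\mathcal F,\,g\in\mathcal G}|L_{CA}(f,g)-R_f(g)|\ge u\Big)\le e^{C(v+d)}e^{-nu^2/M^2}.\tag{4.1}$$
We claim no novelty for (4.1), and the central limit theorem shows that its scale $n^{-1/2}$ cannot be reduced. Training, however, depends only on differences of the loss. These concentrate much faster.

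**Theorem 4.1.** *Suppose Assumptions 2.3 and 2.4 hold with $M<\infty$. Let $\bar{\mathcal G}=\{(g+g')/2:g,g'\in\mathcal G\}\supset\mathcal G$ and*
$$\Gamma=d\Lambda(d)+v\Lambda_M(v)+t .$$
*With probability at least $1-e^{-t}$, for all $f\in\mathcal F$ and $p,q\in\bar{\mathcal G}$,*
$$\Big|\big[L_{CA}(f,p)-L_{CA}(f,q)\big]-\big[K_f(p)-K_f(q)\big]\Big|\le C\Big(\sigma\sqrt{\frac\Gamma n}+\frac{M\Gamma}n\Big).$$
*Here $\sigma^2=\min\{\pi h^2,\pi_nh^2\}$ with $h=\ell(f,p)-\ell(f,q)$. Moreover, $\sigma^2\le\frac52M\big(K_f(p)+K_f(q)\big)$.*

For fixed $M$, the dimension $v$ carries no factor $\log n$. The reason is that flipping a label changes the size of a loss difference by a factor of at most $e^M$. It suffices to cover the intervals at resolution $e^{-M}$ in a suitably weighted norm, and chaining handles the finer scales.

**Corollary 4.2.** *On the event of Theorem 4.1, every $(\hat f,\hat P)\in\mathcal F\times\mathcal G$ with $L_{CA}(\hat f,\hat P)\le\inf_gL_{CA}(\hat f,g)+\varepsilon$ satisfies*
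$$2E_{\hat f}(\hat P)\le K_{\hat f}(\hat P)\le K^*_{\hat f}+2\varepsilon+C\Big(\sqrt{\frac{MK^*_{\hat f}\Gamma}n}+\frac{M\Gamma}n\Big).$$

Under a correct model, this improves the $L^2$ rate of the minimizer of $L_{CA}$ from $n^{-1/4}$ to $\sqrt{\log n/n}$. The rules of Section 3 also remove the square-root term and the need for $M<\infty$. Define
$$r_{KL}=\frac{d\Lambda(d)+w\Lambda(w)\Lambda_M(w)+v\Lambda_M(v)^2+t\Lambda_M(t)}n,\qquad r_2=\frac{d\Lambda(d)+v+t}n .$$

**Theorem 4.3.** *Suppose Assumptions 2.3 and 2.4 hold, with $M=\infty$ allowed. For every $\pi$, each of the following holds with probability at least $1-e^{-t}$.*

*(a) Use the midpoint rule if $d\le v$ and the leave-one-out rule otherwise. Then $K_f(\hat P_f)\le K_f^*+Cr_{KL}$ for all $f\in\mathcal F$.*

*(b) Use the squared-loss midpoint rule. Then $E_f(\hat P_f)\le E_f^*+Cr_2$ for all $f\in\mathcal F$.*

**Theorem 4.4.** *Fix $n,v,d,t$ and $M\in[3,\infty]$.*

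*(a) There are finite classes $\mathcal F$ of PIs and $\mathcal G$, satisfying Assumptions 2.3 and 2.4, with the following property. For every assessment rule there is a $\pi$ under which, with probability greater than $e^{-t}$, some $f\in\mathcal F$ has $K_f(\hat P_f)\ge K_f^*+c\,r_{KL}$.*

*(b) The same statement holds with the conclusion $E_f(\hat P_f)\ge E_f^*+c\,r_2$.*

Hence $r_{KL}$ and $r_2$ are the minimax rates. In particular, with no boundedness assumption the minimax excess KL error has order
$$\frac{d\log(en/d)+v\log^2(en/v)+t\log(en/t)}n .$$

## 5 Examples

**Comparison of Rates.** Table 1 takes $t=2$ and $v,d\le\sqrt n$. The "covering" column shows what the fast-rate arguments of Liang et al. (2015) and Vijaykumar (2021) give when both classes are covered, after clipping if needed. Those papers themselves treat fixed labels.

| Error and regime | From (4.1) | Covering | Minimax rate |
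|---|---|---|---|
| KL, $M=\infty$ | none | $(d+v)\log^2n/n$ | $(d\log n+v\log^2n)/n$ |
| KL, $M\le\log n$, $d\le v$ | $M\sqrt{v/n}$ | $Mv\log n/n$ | $(Md\log n+M^2v)/n$ |
| KL, $M\le\log n$, $v\le d$ | $M\sqrt{d/n}$ | $Md\log n/n$ | $(d+Mv)\log n/n$ |
| Squared | $M\sqrt{(d+v)/n}$ if $K_f^*=0$ | $(d+v)\log n/n$ | $(d\log n+v)/n$ |

Table 1: Orders of the excess error. In these regimes the covering bound is loose when the two dimensions are suitably unbalanced. When $d\asymp v$, Theorem 4.4 shows that it is optimal.

**Equal Dimensions.** Let $d=v=V$ and $M\le\Lambda(\max\{V,t\})$. Under a correct model, Corollary 4.2 bounds the KL error of an exact minimizer of $L_{CA}$ by $CM(V\Lambda(V)+t)/n$. Appendix D.2 matches this with examples in which every $A_f$ lies in $\mathcal G$ and the interval is computed from the data alone. Plain minimization of $L_{CA}$ is therefore optimal here.

**Sample Splitting.** Let $d=v=V\in[\log n,\sqrt n]$, $M=\infty$ and $t=2$. An interval fitted on a separate half of the data can be treated as fixed, so Theorem 4.3 with $v=1$ gives excess KL error $O(V\log n/n)$. The end-to-end rate is $V\log^2n/n$, so data reuse costs a full logarithmic factor. Under squared error it costs only a constant factor.

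## 6 Related Work

**Conditional Coverage Assessment.** The problem and the loss come from [CaNet]. Braun et al. (2025) and Zhou et al. (2026) also assess conditional coverage by classifying coverage indicators. The guarantees of Zhou et al. use sample splitting and assume a convergence rate for the classifier. Feldman et al. (2026) estimate the probability of an event chosen from the same sample by a known map. Their target is a number, whereas ours is a function and the map may be arbitrary.

**Fast Rates with Fixed Labels.** Under squared loss, the rate $d\log(en/d)/n$ is known (Rakhlin et al., 2017). Appendix D.4 is the standard lower bound and is included for completeness. Under log loss without boundedness, Bilodeau et al. (2023) prove the rate $d\log^2n/n$ in expectation for a correct model. The midpoint rule is a variant of the star algorithm (Audibert, 2007) and of greedy $Q$-aggregation (Dai et al., 2012). Its analysis uses the offset symmetrization of Liang et al. (2015), which Vijaykumar (2021) extended to log loss. Our addition is the weighted partition of the interval class in Lemma B.1.

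**Sequential and Leave-one-out Predictors.** The update (3.3) is Soft-Bayes (Orseau et al., 2017). It also appears in van der Hoeven et al. (2023), who use its negative quadratic term to obtain high-probability bounds. Qian et al. (2024) use priors that depend on the unlabeled points. Suffix averaging with a backward and a forward martingale is due to Aden-Ali et al. (2023), and Mathiasen et al. (2026) give an optimal agnostic version for classification. Appendix C.2 makes this argument uniform over a VC class of labelings.

**Unseen Mass.** Mourtada (2025) and van der Hoeven et al. (2025) show that high-probability KL estimation of a discrete distribution carries an extra logarithm on the confidence term. Our term $t\Lambda_M(t)$ adapts the idea of an unseen atom behind that phenomenon. To our knowledge, the two terms of $r_{KL}$ involving $v$, and the resulting minimax characterizations, are new.

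## 7 Conclusion

We localized the concentration bound for the coverage assessment loss and found the minimax rates of end-to-end conditional coverage estimation under KL and squared error. Like the theory in [CaNet], our results concern hard coverage indicators. The lower bounds are worst-case over classes of the given dimensions, so a particular architecture may be easier. We make no claim that the optimal rules can be computed efficiently.

## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

Anonymous [CaNet]. Conditional coverage estimation for high-quality prediction intervals. Manuscript under double-blind review.

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.

B. Bilodeau, D. Foster, and D. Roy. Minimax rates for conditional density estimation via empirical entropy. *Annals of Statistics*, 2023.

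S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Braun, D. Holzmüller, M. Jordan, and F. Bach. Conditional coverage diagnostics for conformal prediction. arXiv:2512.11779, 2025.

D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy $Q$-aggregation. *Annals of Statistics*, 2012.

V. Feldman, S. Kale, V. Raman, K. Talwar, and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

K. Joag-Dev and F. Proschan. Negative association of random variables, with applications. *Annals of Statistics*, 1983.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787, 2025.

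L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.

J. Qian, A. Rakhlin, and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

A. Rakhlin, K. Sridharan, and A. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 2017.

D. van der Hoeven, J. Olkhovskaia, and T. van Erven. Nearly minimax discrete distribution estimation in Kullback–Leibler divergence with high probability. arXiv:2507.17316, 2025.

D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588, 2023.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

S. Vijaykumar. Localization, convexity, and star aggregation. *NeurIPS*, 2021.

Z. Zhou, X. Zhang, C. Tao, and Y. Yang. Conformal prediction assessment: A framework for conditional coverage evaluation and selection. arXiv:2603.27189, 2026.

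---

The Appendix has four parts. Appendix A collects classical results and properties of the loss. Appendices B, C and D prove Theorems 4.1, 4.3 and 4.4, respectively.

# A Further Details on Hypothesis Classes and the Loss

## A.1 Review of Classical Results

**(T1)** Sauer's lemma: a class of VC dimension at most $v$ has at most $(ek/v)^v$ traces on any set of at most $k$ points, for $k\ge v$.

**(T2)** Let $Q$ be a probability measure and $0<u\le1$. A $[0,1]$-valued class of pseudo-dimension at most $v$ has a $u$-net in $L^2(Q)$ of log-size at most $Cv\log(e/u)$ (van der Vaart & Wellner, 1996, Theorem 2.6.7).

**(T3)** Let $S=\max_{x\in T}\sum_i\epsilon_ix_i$, where $T\subset\mathbb R^n$ is finite and the $\epsilon_i$ are independent uniform signs. With $N(u,T)$ the Euclidean covering number,
$$\mathbb ES\le C\int_0^{\operatorname{diam}T}\sqrt{\log N(u,T)}\,du,\qquad \mathbb Ee^{\kappa(S-\mathbb ES)}\le e^{2\kappa^2\max_T\|x\|^2}\quad(\kappa\ge0)$$
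(Boucheron et al., 2013, Chapters 13 and 6).

**(T4)** Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). In particular, $N$ disjoint events of probability $\mu$ each all occur within $n$ trials with probability at most $(1-(1-\mu)^n)^N$.

**(T5)** Fano's inequality: let $\hat J$ estimate $J$ from $\mathcal D$. If $\mathbb P((J,j)\in S)\le p<1$ for each fixed $j$, then $\mathbb P((J,\hat J)\in S)\le(I(J;\mathcal D)+\log2)/\log(1/p)$.

## A.2 Properties of the Loss

**Lemma A.1.** *Let $3\le m<\infty$, $p,q\in[e^{-m},1-e^{-m}]$ and $u=\ell(k,p)-\ell(k,q)$. Then $|u|\le m$ and $|p-q|\le|u|\le e^m|p-q|$. Moreover,*
$$\frac{\ell(k,p)+\ell(k,q)}2-\ell\Big(k,\frac{p+q}2\Big)=\log\cosh\frac u2\ge\frac{u^2}{5m}.\tag{A.1}$$

*Proof.* On this range the loss lies in $[0,m]$, and its derivative has absolute value in $[1,e^m]$. The identity is a direct computation. On $(0,\infty)$, the function $x^{-2}\log\cosh x$ decreases and $x^{-1}\log\cosh x$ increases. Hence $\log\cosh x\ge(2/m)x^2\log\cosh1$ for $|x|\le m/2$, and $\log\cosh1>0.4$. □

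**Lemma A.2.** *Let $\mathcal G$ have pseudo-dimension at most $d$ and values in $[e^{-m},1-e^{-m}]$. For $0<\eta\le m$, round logits down to $\mathrm{logit}(e^{-m})+\eta\mathbb Z$. The rounded functions stay in this range, and the loss of each function, or midpoint of two functions, changes by at most $\eta$. The rounded class has at most $(2emn/(\eta d))^d$ traces on any set of at most $n$ points.*

*Proof.* The loss is 1-Lipschitz in the logit. So each $g[k]$ changes by a factor in $[e^{-\eta},e^\eta]$, and the same holds for midpoints. A rounded value is determined by comparing $g(x)$ with at most $2m/\eta$ thresholds. Apply (T1) to the resulting point–threshold pairs. □

# B Mathematical Developments for Theorem 4.1

## B.1 An Offset Inequality Uniform over Intervals

**Lemma B.1.** *Let $\mathcal Q$ be a countable family of pairs $(a,b)$ of functions $\mathcal X\to[-B,B]$, with at most $N$ distinct restrictions to any $n$ points. Fix $\rho\in(0,1]$, $\lambda\in(0,1/B]$ and $u\ge1$. Put*
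$$h=fa+(1-f)b,\qquad\psi=\max\{h^2,\rho^2a^2,\rho^2b^2\},\qquad V=v\min\{\log(e/\rho),\Lambda(v)\}.$$
*With probability at least $1-e^{-u}$, for all $f\in\mathcal F$ and $(a,b)\in\mathcal Q$,*
$$|(\pi_n-\pi)h|\le\lambda\min\{\pi\psi,\pi_n\psi\}+\frac{C(\log N+V+u)}{\lambda n}.$$

*Proof.* Fix one of the four sign choices in $\phi=\pm h\pm\lambda\psi/2$. Since $\lambda\sqrt\psi\le1$, we have $|\phi|\le\frac32\sqrt\psi\le\frac32\max\{|a|,|b|\}$. For fixed $(a,b)$, the value $\phi(z)$ depends on $f$ only through $f(z)$, so
$$|\phi_f-\phi_{f'}|\le3\max\{|a|,|b|\}\,|f-f'|.\tag{B.1}$$

Let $\kappa=\lambda/512$ and
$$W=n\sup_{f,a,b}\Big[(\pi-\pi_n)\phi-\frac\lambda2(\pi+\pi_n)\psi\Big].$$
By Jensen's inequality, we may replace $\pi$ by an independent sample when bounding $\mathbb Ee^{\kappa W/2}$. Exchanging the two samples coordinatewise at random and applying Cauchy–Schwarz gives
$$\mathbb Ee^{\kappa W/2}\le\mathbb E\exp\Big(\kappa\sup_{f,a,b}\sum_{i}\Big[\epsilon_i\phi(Z_i)-\frac\lambda2\psi(Z_i)\Big]\Big).\tag{B.2}$$

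Condition on the data and fix a restriction of $(a,b)$. Put $F_i=\max\{|a(X_i)|,|b(X_i)|\}$. If $F=0$ the sum vanishes, so assume otherwise. For a subset $\mathcal C\subset\mathcal F$, define
$$s_{\mathcal C}^2=\min_{f\in\mathcal C}\sum_i\psi_f(Z_i),\qquad S_{\mathcal C}=\max_{f\in\mathcal C}\sum_i\epsilon_i\phi_f(Z_i).$$
We claim that $\mathcal F$ can be partitioned into at most $e^{CV}$ parts $\mathcal C$, each satisfying
$$\max_{f\in\mathcal C}\|(\phi_f(Z_i))_i\|\le8s_{\mathcal C},\qquad\mathbb E_\epsilon S_{\mathcal C}\le Cs_{\mathcal C}\sqrt V.\tag{B.3}$$

If $\Lambda(v)\le\log(e/\rho)$, partition by traces on the sample. Then (T1) bounds the number of parts, and (B.3) holds with $\mathbb E_\epsilon S_{\mathcal C}=0$.

Otherwise let $Q=\sum_iF_i^2\delta_{Z_i}/\|F\|^2$. By (T2), there is a partition into $e^{CV}$ parts of $L^2(Q)$-diameter at most $2\rho$. The definition of $\psi$ gives $s_{\mathcal C}\ge\rho\|F\|$. By (B.1), the vectors of one part form a set of diameter at most $6\rho\|F\|\le6s_{\mathcal C}$. One of them has norm at most $\frac32s_{\mathcal C}$, which proves the first half of (B.3). By (B.1), (T2) and (T3),
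$$\mathbb E_\epsilon S_{\mathcal C}\le C\|F\|\int_0^\rho\sqrt{v\log(e/x)}\,dx\le C\rho\|F\|\sqrt V\le Cs_{\mathcal C}\sqrt V .$$
This proves the claim.

Since $128\kappa=\lambda/4$, (T3) and (B.3) give
$$\mathbb E_\epsilon e^{\kappa(S_{\mathcal C}-\lambda s_{\mathcal C}^2/2)}\le\exp\Big(\kappa\big(Cs_{\mathcal C}\sqrt V-\lambda s_{\mathcal C}^2/4\big)\Big)\le e^{C'V}.$$
Summing over parts and restrictions bounds (B.2) by $Ne^{CV}$. By Markov's inequality, with probability at least $1-e^{-u}$, all four sign choices satisfy $W\le C(\log N+V+u)/\lambda$. The choices $\phi=\pm h+\lambda\psi/2$ give the assertion with $\pi_n\psi$. The other two give it with $\pi\psi$. □

## B.2 Proofs of the Concentration Results

*Proof of Theorem 4.1.* The quantity to be bounded is $|(\pi_n-\pi)h|$. Apply Lemma A.2 with $m=M$ and $\eta=Md/n$. Mark the rounded versions of $p,q,h,\sigma$ by a circle, and put
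$$a=\ell(1,p^\circ)-\ell(1,q^\circ),\qquad b=\ell(0,p^\circ)-\ell(0,q^\circ).$$
Each pair is built from four rounded functions, so $\log N\le Cd\Lambda(d)$. Take $B=M$ and $\rho=e^{-M}$. By Lemma A.1, $|a|$ and $|b|$ are within a factor $e^M$ of each other, so $\psi=(h^\circ)^2$. Also $V\le2v\Lambda_M(v)$.

Apply Lemma B.1 to each $\lambda=2^{-j}/M$ with $0\le j\le\lceil\log_2(n/d)\rceil$. There are at most $2\Lambda(d)$ such values, so we take $u=t+\log(2\Lambda(d))$. With probability at least $1-e^{-t}$, for all these $\lambda$,
$$|(\pi_n-\pi)h^\circ|\le\lambda(\sigma^\circ)^2+C\Gamma/(\lambda n).$$
Since $\sigma^\circ\le M$ and $\Gamma\ge d$, one such $\lambda$ is within a factor two of $\min\{1/M,\sqrt{\Gamma/n}/\sigma^\circ\}$. This proves the bound for $h^\circ$.

To undo the rounding, note that $\|h-h^\circ\|_\infty\le2Md/n$ and $\sigma^\circ\le\sigma+2Md/n$. Because $d/n\le\min\{\Gamma/n,\sqrt{\Gamma/n}\}$, the extra terms are at most $CM\Gamma/n$.

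Finally, integrating (A.1) gives
$$\frac{\pi h^2}{5M}\le\frac{K_f(p)+K_f(q)}2-K_f\Big(\frac{p+q}2\Big)\le\frac{K_f(p)+K_f(q)}2.\qquad\square$$

*Proof of Corollary 4.2.* The first inequality is Pinsker's. Put $x=K_{\hat f}(\hat P)-K_{\hat f}^*\ge0$ and $\delta=M\Gamma/n$. Take $p=\hat P$ in Theorem 4.1 and let $K_{\hat f}(q)\downarrow K_{\hat f}^*$ along $\mathcal G$. This gives
$$x\le\varepsilon+C\sqrt{(x+2K^*_{\hat f})\delta}+C\delta .$$
Now use $C\sqrt{x\delta}\le x/2+C^2\delta/2$. □

*Proof of (4.1).* We have $|\ell(f,g)-\ell(f',g')|\le M|f-f'|+|\mathrm{logit}\,g-\mathrm{logit}\,g'|$. The logits have pseudo-dimension at most $d$ and lie in $[-M,M]$. By (T2), the loss class has $3Mx$-nets of log-size $C(v+d)\log(e/x)$.

Symmetrization and (T3) bound the expected supremum by $a=CM\sqrt{(v+d)/n}$. The bounded differences inequality then gives the tail $\exp(-2n(u-a)_+^2/M^2)$. Finally, $(u-a)_+^2\ge u^2/2-a^2$. □

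# C Mathematical Developments for Theorem 4.3

Clipping does not increase the pseudo-dimension. If $m=M$ it changes nothing. Otherwise it increases each loss by at most $-\log(1-e^{-m})\le\max\{d,v,t\}/n$. For part (a) we may therefore assume that $\mathcal G$ is already clipped. By (3.1),
$$3\le m\le3\Lambda_M(a)\qquad\text{for }a\in\{d,v,t\}.\tag{C.1}$$

## C.1 The Midpoint Rule

Let $J(g)=\frac12(\mathcal L(g_1)+\mathcal L(g))-\mathcal L\big(\frac{g_1+g}2\big)$ and
$$\Phi(g)=\mathcal L\Big(\frac{g_1+g}2\Big)+\frac{J(g)}2=\frac{\mathcal L(g_1)+\mathcal L(g)}2-\frac{J(g)}2 .$$
The objective (3.2) equals $4\Phi(g)-\mathcal L(g_1)$. Compare $\Phi(g_2)$ with $\Phi(g)$ and use $\mathcal L(g_1)\le\mathcal L(g)+1/n$. For every $g\in\mathcal G$ this gives
$$\mathcal L(\hat P_f)-\mathcal L(g)\le\frac1n-\frac{J(g_2)+J(g)}2.\tag{C.2}$$

**Part (a) for $d\le v$.** Let $h=\ell(f,\hat P_f)-\ell(f,g)$. Since $\hat P_f$ lies between $g_1$ and $g_2$,
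$$|h|\le|\ell(f,g_2)-\ell(f,g_1)|+|\ell(f,g)-\ell(f,g_1)| .$$
Thus (A.1) and (C.2) give $\pi_nh\le1/n-\pi_nh^2/(20m)$. Apply Theorem 4.1 with $m$ in place of $M$. For all $f$ and $g$,
$$\pi h\le\frac1n-\frac{\pi_nh^2}{20m}+C\sqrt{\frac{\Gamma\,\pi_nh^2}n}+\frac{Cm\Gamma}n\le\frac{C'm\,(d\Lambda(d)+vm+t)}n .$$
By (C.1) and $w=d$, this is at most $Cr_{KL}$.

**Part (b).** Here $J(g)=\pi_n(g-g_1)^2/4$, so the right side of (C.2) is at most $1/n-\pi_n(\hat P_f-g)^2/16$. For $p,q\in\bar{\mathcal G}$ let $h=(f-p)^2-(f-q)^2$. Then $\pi h=E_f(p)-E_f(q)$. Also $h=fa+(1-f)b$ with $|a|,|b|\le\min\{1,2|p-q|\}$.

Round the members of $\mathcal G$ down to multiples of $d/n$. This changes $h$ and $(p-q)^2$ by at most $4d/n$, and (T1) gives $\log N\le Cd\Lambda(d)$. Lemma B.1 with $B=\rho=1$ and $\lambda=1/64$ has $V=v$. It yields, with probability at least $1-e^{-t}$ and for all $f,p,q$,
$$\pi h\le\pi_nh+\pi_n(p-q)^2/16+Cr_2 .$$
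Take $p=\hat P_f$ and $q=g$, and then the infimum over $g$. □

## C.2 The Leave-one-out Rule

It remains to prove part (a) for $v\le d$. By Lemma A.2 and (C.1), rounding costs at most $d/n$, and the sets $T$ of Section 3 satisfy $\log|T|\le D:=Cd\Lambda(d)$. Put $\gamma=1/(10m)$.

**Lemma C.1.** *For any labeled list of length $s\le n$ and any $g\in\mathcal G^\circ$, the numbers $u_i=\ell(k_i,p_i)-\ell(k_i,g(x_i))$ satisfy $\sum_i(u_i+4\gamma u_i^2)\le2D$.*

*Proof.* Define $u_i^o$ in the same way from $p_i^o$. The update (3.3) preserves total mass, and it multiplies the weight of the trace of $g$ by $(1+e^{u_i^o})/2$. This weight starts at $1/|T|$ and never exceeds one, so
$$\sum_i\log\frac{1+e^{u_i^o}}2\le D .$$
The map $u\mapsto\log\frac{1+e^u}2=\frac u2+\log\cosh\frac u2$ is convex and increasing, and $\ell(k,\cdot)$ is convex. By Jensen's inequality over $o$, the same bound holds for the $u_i$. Now apply (A.1). □

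**A small set of comparators.** By (T2), there is a nonrandom $\mathcal F_0\subset\mathcal F$ with $\log|\mathcal F_0|\le Cv\Lambda(v)$ that approximates every $f$ to within $v/n$ in $L^1(\pi)$. For each $f_0\in\mathcal F_0$, choose a minimizer of $R_{f_0}$ over $\mathcal G^\circ$ to within $1/n$. Call the set of chosen functions $\mathcal G_0$. Since $|R_f(g)-R_{f_0}(g)|\le m\,\pi|f-f_0|$,
$$\min_{\mathcal G_0}R_f\le\inf_{\mathcal G^\circ}R_f+\frac{2mv+1}n\qquad\text{for all }f\in\mathcal F.\tag{C.3}$$
The bound on $|\mathcal G_0|$ does not involve $d$. This is what keeps the factor $m$ off the term $d\Lambda(d)$.

For $f\in\mathcal F$, $g\in\mathcal G_0$ and $s\in I$, define
$$h_s=\ell(f,Q_s^f)-\ell(f,g),\qquad\xi_s=h_s(Z_s)+\gamma h_s(Z_s)^2 .$$
Note that $\gamma|h_s|\le0.1$.

**Lemma C.2.** *$\mathbb E\sup_{f,g}\exp\big(\gamma\sum_{s\in I}\xi_s\big)\le|\mathcal G_0|(en/v)^ve^{2\gamma D}$.*

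*Proof.* Generate the data by drawing $n$ i.i.d. points and ordering them uniformly at random. Condition on the points. The sum depends on $f$ only through its trace on them. By (T1), it suffices to prove the bound $e^{2\gamma D}$ for one trace and one $g$.

Reveal the positions $n,n-1,\dots$ in turn. Position $s$ is uniform among the $s$ remaining points. By symmetry of $Q_s^f$, its choice determines $h_s(Z_s)$, which is the corresponding $u_i$ of Lemma C.1 for those $s$ points. For $\xi=u+\gamma u^2$ with $\gamma|u|\le0.1$,
$$e^{\gamma\xi}\le1+\gamma\xi+\gamma^2\xi^2\le1+\gamma(u+4\gamma u^2).$$
So the conditional mean of $e^{\gamma\xi_s}$ is at most $e^{2\gamma D/s}$. Iterate, using $\sum_{s\in I}1/s\le1$. □

**Lemma C.3.** *$\mathbb E\sup_{f,g}\exp\big(\frac\gamma3\sum_{s\in I}(\pi h_s-\xi_s)\big)\le|\mathcal G_0|(2en/v)^v$.*

*Proof.* Let $(Z_s')$ be an independent copy of the data. By Jensen's inequality we may replace $\pi h_s$ by $h_s(Z_s')$. Generate the two samples by drawing $n$ pairs and deciding by fair coins which member of each pair is $Z_s$. Condition on the pairs. By (T1), it suffices to prove the bound one for a fixed $g$ and a fixed trace of $f$ on the $2n$ points.

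Reveal the coins in increasing order. Before coin $s$ is revealed, the values $a,b$ of $h_s$ on pair $s$ are determined. The increment $h_s(Z_s')-\xi_s$ is then equally likely to be $b-a-\gamma a^2$ or $a-b-\gamma b^2$. Its mean is $-\gamma(a^2+b^2)/2$, and half the distance between its two values is at most $1.1|a-b|$. Since $\cosh x\le e^{x^2/2}$, its conditional moment generating function at $\gamma/3$ is at most
$$\exp\Big(\gamma^2(a^2+b^2)\Big(-\frac16+\frac{1.21}9\Big)\Big)\le1 .$$
Iterating over $s$ proves the lemma. □

Apply Markov's inequality to both lemmas. With probability at least $1-e^{-t}$, for all $f\in\mathcal F$ and $g\in\mathcal G_0$,
$$\sum_{s\in I}\pi h_s\le2D+Cm\,(v\Lambda(v)+t).$$
By convexity, $R_f(\hat P_f)-R_f(g)\le|I|^{-1}\sum_{s\in I}\pi h_s$, and $|I|\ge n/2$. Adding (C.3) and the costs of rounding and clipping gives
$$K_f(\hat P_f)\le K_f^*+C\,\frac{d\Lambda(d)+m\,(v\Lambda(v)+t)}n .$$
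By (C.1) and $w=v$, the remainder is at most $Cr_{KL}$. This completes the proof of Theorem 4.3. □

# D Mathematical Developments for Theorem 4.4

We prove part (a) with the stronger conclusion
$$K_f(\hat P_f)\ge\max\{c\,r,\ 100K_f^*\}\quad\text{for some }f\in\mathcal F,\tag{D.1}$$
where $r$ is any one of the four terms of $r_{KL}$. This suffices, since the largest term is at least $r_{KL}/4$. In each construction $\pi$ is drawn from a finite family. We show that (D.1) has average probability greater than $e^{-t}$, so that one member of the family works. Note that $1/4>e^{-t}$.

All dimension bounds below follow from one observation. Suppose sets are indexed by $(j_1,\dots,j_s)$, and the membership of each point is either constant or decided by a single event $\{j_i=j\}$. Two points tied to the same $i$ cannot be shattered, so the VC dimension is at most $s$.

## D.1 Two Auxiliary Lemmas

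For $1\le a\le n$, let $H(a)=\lfloor\min\{e^M,16n/a\}^{1/4}\rfloor$. Then
$$H(a)\ge2,\qquad H(a)^{-4}\ge e^{-M},\qquad\log H(a)\ge\Lambda_M(a)/8 .$$

**Lemma D.1.** *There is a universal $c_1>0$ with the following property. Let $H\ge2$, $\varepsilon=H^{-4}$, $H^{-2}\le\theta<1$ and $q\in[0,1]^{s\times H}$. Then at least half of the indices $j^*\in[H]$ satisfy*
$$\sum_{i,j}\mathrm{kl}\big(\varepsilon+(\theta-\varepsilon)\mathbf 1\{j=j^*\},\,q_{ij}\big)\ge c_1s\theta\log H .$$

*Proof.* Put $\zeta=\theta/\sqrt H$, so that $\zeta/\varepsilon\ge2^{3/2}$. From $\mathrm{kl}(a,b)\ge a\log(a/b)-a+b$ we get
$$\mathrm{kl}(\theta,\zeta)\ge c\theta\log H,\qquad\mathrm{kl}(\varepsilon,\zeta)\ge c\zeta\ge c\theta(\log H)/H .$$
Call a column *low* if at least half of its entries are at most $\zeta$. If $j^*$ is low, the sum is at least $(s/2)\,\mathrm{kl}(\theta,\zeta)$. This settles the case where at least half of the columns are low.

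Otherwise, for every $j^*$, at least $\lfloor H/2\rfloor\ge H/3$ other columns are not low. Each contributes at least $(s/2)\,\mathrm{kl}(\varepsilon,\zeta)$. □

Fix $\eta=\min\{1/4,\ c_1(\log2)/800\}$.

**Lemma D.2.** *There is a universal $c_0\in(0,1/32]$ such that, for $N\ge2$, any $N$ disjoint events of probability $\mu=c_0(\log N)/n$ each all occur within $n$ trials with probability at most $\eta/N$.*

*Proof.* Disjointness gives $\mu\le1/2$, so $(1-\mu)^n\ge N^{-2c_0}$. By (T4), we need $N(1-N^{-2c_0})^N\le\eta$. For all $c_0\le1/32$ the left side is at most $Ne^{-\sqrt N}$, which handles all but finitely many $N$. For each remaining $N$, it tends to zero as $c_0\to0$. □

## D.2 The Terms $w\Lambda(w)\Lambda_M(w)/n$ and $t\Lambda_M(t)/n$

Set $H=H(w)$, $N=\lfloor(16n/w)^{1/4}\rfloor$, $\mu=c_0(\log N)/n$, $\varepsilon=H^{-4}$ and $\theta=(1+\varepsilon)/2$. The feature space is $([w]\times[N]\times[H])\cup\{*\}$. The cell $(i,b,j)$ lies in row $i$ and block $(i,b)$.

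Draw independent uniform indices $J_{ib}\in[H]$, and let $\pi$ consist of the following parts.

- Each cell has *background* mass $\mu$, on which $Y=0$ with probability $1-\varepsilon$ and $Y=2$ otherwise.
- Each cell $(i,b,J_{ib})$ has an additional *spike* of mass $\mu$, on which $Y=1$ with probability $1-\varepsilon$ and $Y=3$ otherwise.
- The remaining mass is at $*$, with the background response.

This is a probability distribution because $wN(H+1)\mu\le32c_0\le1$.

For $b\in[N]^w$, let $f_b$ be the interval $[0,1/2]$ on the blocks $(i,b_i)$ and $[0,1]$ elsewhere. Then $1-A_{f_b}$ equals $\theta$ on one cell in each row and $\varepsilon$ elsewhere. Let $\mathcal G$ consist of all $g$ for which $1-g$ has this form. Both dimensions are at most $w$, Assumption 2.4 holds, and $K_f^*=0$ for every $f$.

Let $\hat b_i$ be the first block of row $i$ with no odd response, or $1$ if there is none. By Lemma D.2, such a block exists with probability at least $3/4$. When it exists, the likelihood does not depend on its spike location, so $J_{i\hat b_i}$ is uniform given the data.

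Apply Lemma D.1 with $s=1$ to the values of $1-\hat P_{f_{\hat b}}$ on that block. Each row then contributes at least $c_1\mu(\log H)/2$ to the KL error with probability at least $3/8$. The number of such rows is at most $w$ and has mean at least $3w/8$. It is therefore at least $w/8$ with probability at least $1/4$. On this event,
$$K_{f_{\hat b}}(\hat P_{f_{\hat b}})\ge cw\mu\log H\ge c\,w\Lambda(w)\Lambda_M(w)/n .$$

For the confidence term, use the same construction with one row, one block, $H=H(t)$ and $\mu=c_0t/n$. Again $(H+1)\mu\le32c_0\le1$. The spike is unseen with probability $(1-\mu)^n\ge e^{-t/16}$. By Lemma D.1, the error is at least $c\,t\Lambda_M(t)/n$ with probability at least $\frac12e^{-t/16}>e^{-t}$.

## D.3 The Term $v\Lambda_M(v)^2/n$

This construction must work even for $d=1$. Set
$$H=H(v),\quad\varepsilon=H^{-4},\quad\theta=H^{-2},\quad\mu=\frac{c_0\log H}n,\quad\beta=\frac\mu{\theta-\varepsilon}.$$
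The feature space is $([v]\times[H])\cup\{*\}$. Each cell $(i,j)$ has mass $\beta$, and $vH\beta\le\frac43\cdot16c_0\le1$. The remaining mass is at $*$, where $Y$ is uniform on $\{-1,0\}$.

For each row $i$, independently draw a uniformly random $H$-to-one map $J_i:[H^2]\to[H]$. At the cell $(i,j)$, the response is distributed as follows.

- Each $y\in J_i^{-1}(j)$ has probability $\theta$.
- Every other $y\in\{0,1,\dots,H^2\}$ has probability $\varepsilon$.
- The value $-1$ has the remaining probability, which is positive because $H\theta+H^2\varepsilon\le3/4$.

For $y\in\{0,\dots,H^2\}^v$, let $f_y$ be the interval $[y_i-\frac13,y_i+\frac13]$ on row $i$ and $[-\frac13,\frac13]$ at $*$. Let $\mathcal G=\{g_1,\dots,g_H\}$, where
$$g_{j^*}(i,j)=\varepsilon+(\theta-\varepsilon)\mathbf 1\{j=j^*\},\qquad g_{j^*}(*)=\tfrac12 .$$
The dimensions are at most $v$ and $1$, and Assumption 2.4 holds.

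Split the mass $\beta\theta$ of each atom $((i,J_i(y)),y)$ into background $\beta\varepsilon$ and a spike $\mu$. All other mass is background, so the background measure does not depend on the maps $J_i$. Mark each observation as a background draw or a spike draw.

Call a row *good* if each of its cells has an unseen spike. Each cell has $H$ spikes, so goodness is determined by the marked data. By Lemma D.2 and a union bound over cells, a row is bad with probability at most $\eta$. With probability at least $1/2$, at most $2\eta v$ rows are bad. Condition on marked data with this property.

Draw $j^*\in[H]$ uniformly and independently. In each good row, choose $y_i$ uniformly among the values in $J_i^{-1}(j^*)$ whose spikes are unseen. In each bad row put $y_i=0$.

Given the marked data, the $J_i$ are independent and uniform among the $H$-to-one maps that agree with the seen spikes. The law of $J_i$ is thus invariant under permutations of the unseen values of row $i$. Whatever $j^*$ is, the $y_i$ in good rows are therefore independent and uniform on those unseen values. Hence $j^*$ is independent of $y$, and so also of $\hat P_{f_y}$.

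The coverage $A_{f_y}$ equals $g_{j^*}$ on the good rows and at $*$, and it equals $\varepsilon$ on the bad rows. Since $\mathrm{kl}(\varepsilon,\theta)\le-\log(1-\theta)\le2\theta$,
$$K^*_{f_y}\le4\eta v\beta\theta .$$
There are at least $v/2$ good rows. By Lemma D.1, with conditional probability at least $1/2$,
$$K_{f_y}(\hat P_{f_y})\ge\tfrac12c_1v\beta\theta\log H .$$
By the choice of $\eta$, this is at least $100K^*_{f_y}$. Since $\beta\theta\ge\mu$, it is also at least $c\,v\Lambda_M(v)^2/n$. So (D.1) holds with probability at least $1/4$.

## D.4 The Term $d\Lambda(d)/n$

Let $N=\lceil256\sqrt{n/d}\rceil$ and $\mu=(\log N)/(257^2n)$, so that $dN\mu\le1$. Give each cell of $[d]\times[N]$ mass $\mu$ and put the rest at $*$. For $J\in[N]^d$, let $g_J$ equal $3/4$ at the cells $(i,J_i)$ and $1/2$ elsewhere. Let $\mathcal G$ be the class of these functions, and let $\mathcal F$ contain only the interval $[1/2,3/2]$.

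Draw $J$ uniformly and let $Y\mid X\sim\mathrm{Bernoulli}(g_J(X))$, so that $K_f^*=0$. Comparison with labels that are fair coin flips gives
$$I(J;\mathcal D)\le nd\mu\,\mathrm{kl}(3/4,1/2)\le d(\log N)/257^2 .$$
Let $\hat J_i$ maximize $\hat P_f(i,\cdot)$. A fixed vector agrees with $J$ in at least $d/2$ coordinates with probability at most $2^dN^{-d/2}\le N^{-d/4}$. By (T5), $\hat J$ does so with probability at most $4/257^2+1/2<3/4$.

Each row with $\hat J_i\ne J_i$ contributes at least $\mu/32$ to $E_f(\hat P_f)$. By Pinsker's inequality, $K_f(\hat P_f)\ge d\mu/32\ge c\,d\Lambda(d)/n$ with probability at least $1/4$. This completes part (a).

## D.5 Squared Error

Use the constructions above with $M=3$. Their classes satisfy Assumption 2.4 for every $M\ge3$, all their coverage functions lie in $[e^{-3},1-e^{-3}]$, and $r_{KL}\ge r_2$.

Given any rule, let $\tilde P_f$ be $\hat P_f$ clipped to this range. Clipping does not increase $E_f$. On this range,
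$$2(a-p)^2\le\mathrm{kl}(a,p)\le\frac{(a-p)^2}{p(1-p)}\le22(a-p)^2 .$$
For the interval $f$ provided by (D.1) for the rule $\tilde P$,
$$E_f(\hat P_f)-E_f^*\ge\frac{K_f(\tilde P_f)}{22}-\frac{K_f^*}2\ge\frac{K_f(\tilde P_f)}{25}\ge c\,r_2 .$$
This proves part (b) and completes the proof of Theorem 4.4. □
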